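# THE WORST-CASE COMPLEXITY OF THE FULL-MEMORY PROXIMAL CHEBYSHEV CENTER CUTTING PLANE ALGORITHM ON ARBITRARILY STEEP CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal Chebyshev center cutting plane algorithm scales every cut to have slope less than one. We ask whether this makes its complexity independent of the steepness of the objective. Suppose that all cuts are kept, the proximal parameter $\mu$ is constant and the descent parameter is fixed. Consider all finite convex functions, in all dimensions, whose initial level set has diameter at most $D$. For large $D/\rho$, the worst-case number of iterations needed to bring the Chebyshev radius of the truncated epigraph below $\rho$ has exact order
$$(D/\rho)^4\max\{1,\ \mu\rho,\ \rho/(\mu D^2)\}.$$
No Lipschitz constant or initial gap enters. No such bound exists, even in $\mathbb R^3$, if inactive cuts are discarded. None exists for the classical proximal bundle method either, even in $\mathbb R^2$ and with arbitrary proximal parameters.

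*2020 Mathematics Subject Classification.* Primary: 90C25; Secondary: 90C60, 65K05.

*Key words and phrases.* Nonsmooth optimization, proximal bundle method, Chebyshev center, non-Lipschitz complexity, lower bound.

## 1. Introduction

In many nonsmooth problems, such as those produced by exact penalties, the subgradients at different points differ in size by many orders of magnitude. We study the problem
$$\min\{f(x):x\in\mathbb R^n\},\tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ is convex and an oracle returns a value and a subgradient at each point. Our only further assumption is that the level set $S=\{x:f(x)\le f(x^1)\}$ of the starting point has diameter at most $D$. We write $f^*$ for the optimal value and $x^*$ for any minimizer.

Kiwiel [7] proved that the proximal bundle method finds an $\varepsilon$-solution in $O(1/\varepsilon^3)$ iterations. Faster rates are known under growth or smoothness conditions, for tuned parameters and for modified descent tests, see [3, 4, 8, 9, 10]. All these estimates involve a Lipschitz or Hölder constant of the objective or its subgradients. Such constants can be avoided in the subgradient method by normalizing the steps, see [6, 12, 16].

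A normalization is also built into the cutting plane algorithm of Elzinga and Moore [5], which queries the center of a largest ball in a localization set. Ouorou [13] introduced its proximal version, and Shen, Lv, Guo, Gao and Zhao [15] adapted Kiwiel's analysis to that version, which they call pc³pa. Their $O(1/\varepsilon^3)$ estimate involves the subgradients only after scaling, when their norms are below one. In this literal form the estimate cannot hold (Remark 4), but it suggests a question. *Does the Chebyshev scaling give a complexity bound that is uniform over arbitrarily steep convex functions, and if so, what is the best such bound?*

For this question accuracy must be measured geometrically. Let $R(x)$ be the radius of a largest ball in the truncated epigraph $\{(y,t):f(y)\le t\le f(x)\}$. This is the quantity that the algorithm is designed to shrink. Clearly $2R(x)\le f(x)-f^*$. Conversely, considering the ball of radius $\rho$ centered at $(x^*,f(x)-\rho)$ shows that
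$$R(x)<\rho\quad\Longrightarrow\quad f(x)<\max_{\|y-x^*\|\le\rho}f(y)+2\rho.\tag{2}$$
Thus only the behavior of $f$ near a minimizer is needed to convert a radius into a function value. Put
$$T=\Big(\frac D\rho\Big)^4\max\Big\{1,\ \mu\rho,\ \frac{\rho}{\mu D^2}\Big\}.\tag{3}$$

In this paper we answer the question for pc³pa with all cuts kept, a constant proximal parameter $\mu$ and a fixed descent parameter. The algorithm reaches $R(x^k)<\rho$ within $O(T)$ iterations (Theorem 3.4). If $D/\rho$ exceeds an absolute constant, then for every $\mu>0$ there are high-dimensional problems on which it needs $\Omega(T)$ iterations (Theorem 4.5). So the uniform exponent is four, and the order of the complexity is the same for all $\mu\in[\rho/D^2,1/\rho]$. Both the memory and the scaling are needed (Propositions 4.6 and 4.7). We know of no earlier bound of this uniform kind for a proximal bundle method.

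The analyses in [3, 7, 15] count descent steps through the decrease of $f$. This gives nothing uniform here, since the decrease required by the descent test may be a negligible part of $f(x^1)-f^*$. We use instead the difference between the radius of the localization set and the optimality measure $w_k$ of [7, 15].

Section 2 states the algorithm, Section 3 proves the upper bound, Section 4 constructs the worst-case problems, and Section 5 concludes. Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean.

## 2. Proximal Chebyshev center cutting plane algorithm

Suppose the oracle has been called at $z^1,\dots,z^k$ and has returned $g^i\in\partial f(z^i)$. Let the current center $x^k$ be one of these points. Define
$$\ell_i(y)=f(z^i)+\langle g^i,y-z^i\rangle,\qquad \gamma_i=\frac1{1+\sqrt{1+\|g^i\|^2}},$$
$$\varphi_k(y)=\max_{i\le k}\gamma_i\big(\ell_i(y)-f(x^k)\big).\tag{4}$$
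The localization set is $\{(y,t):\max_{i\le k}\ell_i(y)\le t\le f(x^k)\}$. It contains the ball with center $(y,t)$ and radius $\rho$ exactly when
$$t+\rho\le f(x^k),\qquad \ell_i(y)+\rho\sqrt{1+\|g^i\|^2}\le t\quad(i\le k).$$
Such a $t$ exists exactly when $\varphi_k(y)\le-\rho$. The localization set contains the truncated epigraph, whose projection lies in $S$. Hence
$$r_k:=-\min_{y\in S}\varphi_k(y)\ \ge\ R(x^k).\tag{5}$$

**Algorithm pc³pa with full memory.**

**Step 0:** Fix $\mu>0$, $\kappa\in(0,1)$ and $x^1=z^1$. Call the oracle at $z^1$ and set $k=1$.

**Step 1:** Compute
$$z^{k+1}=\arg\min_y\Big\{\varphi_k(y)+\frac\mu2\|y-x^k\|^2\Big\},\qquad\sigma_k=-\varphi_k(z^{k+1}).$$

**Step 2:** Call the oracle at $z^{k+1}$. If $f(z^{k+1})\le f(x^k)-2\kappa\sigma_k$, make a *descent step* $x^{k+1}=z^{k+1}$. Otherwise make a *null step* $x^{k+1}=x^k$.

**Step 3:** Add the new cut, keep all the old ones, replace $k$ by $k+1$ and return to Step 1.

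**Remark 1.** This is the algorithm of [15] with a constant proximal parameter and the largest admissible bundle. We omit the stopping test $g^k=0$, which is never met in the runs constructed in Section 4.

**Remark 2.** Since $\gamma_i\|g^i\|<1$, the convex function $\varphi_k$ is $1$-Lipschitz. The subgradient inequality gives $\varphi_k(x^k)=0$, so $\sigma_k\ge0$ and $f(x^k)$ is nonincreasing. Consequently $x^k\in S$, $\varphi_{k+1}\ge\varphi_k$, and both $r_k$ and $R(x^k)$ are nonincreasing.

## 3. Convergence analysis

Fix $0<\rho\le D$ and an index $K$ with $R(x^K)\ge\rho$. By (5), $r_k\ge\rho$ for all $k\le K$. Set
$$d_k=\|z^{k+1}-x^k\|,\qquad w_k=\sigma_k-\frac\mu2d_k^2,\qquad g_a^k=\mu(x^k-z^{k+1}).$$
Thus $-w_k$ is the optimal value in Step 1. The optimality condition is $g_a^k\in\partial\varphi_k(z^{k+1})$. It gives $\|g_a^k\|\le1$ and
$$\varphi_k(y)\ge-\sigma_k+\langle g_a^k,y-z^{k+1}\rangle\qquad\forall y.\tag{6}$$
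An equivalent form is the standard proximal inequality (compare [2])
$$\varphi_k(y)+\frac\mu2\|y-x^k\|^2\ge-w_k+\frac\mu2\|y-z^{k+1}\|^2\qquad\forall y.\tag{7}$$

**Lemma 3.1.** *For $k\le K$:*

*(a) $\mu d_k^2\le\sigma_k\le d_k\le1/\mu$ and $w_k\le\sigma_k\le2w_k$;*

*(b) $w_k\ge\min\{\rho/2,\ \rho^2/(2\mu D^2)\}$;*

*(c) if iteration $k$ is a descent step, then $\sigma_k\le r_k$ and $d_k/\sigma_k\le D/r_k$.*

**Proof.** Taking $y=x^k$ in (7) gives $w_k\ge\mu d_k^2/2$. Together with $\varphi_k(x^k)=0$, the Lipschitz property and $\|g_a^k\|\le1$, this proves (a).

Let $\bar y\in S$ satisfy $\varphi_k(\bar y)=-r_k$, and let $y_t=x^k+t(\bar y-x^k)$ for $t\in[0,1]$. Then $\varphi_k(y_t)\le-tr_k$ and $\|y_t-x^k\|\le tD$. Hence $w_k\ge t\rho-\mu t^2D^2/2$, and $t=\min\{1,\rho/(\mu D^2)\}$ gives (b).

At a descent step $z^{k+1}\in S$, so $\sigma_k\le r_k$. For $t=\sigma_k/r_k$ we have $\varphi_k(y_t)\le\varphi_k(z^{k+1})$. Optimality of $z^{k+1}$ then forces $d_k\le\|y_t-x^k\|\le tD$. ∎

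The next lemma describes how $1/w_k$ changes. Part (a) is Kiwiel's null step argument [7], also used in [15].

**Lemma 3.2.** *Let $k<K$.*

*(a) At a null step, $\ 1/w_{k+1}-1/w_k\ge\mu(1-\kappa)^2/8$.*

*(b) At a descent step, $\ 1/w_{k+1}-1/w_k\ge-4\mu\,d_k^2/\sigma_k^2$.*

**Proof.** In both cases we use $1/w_{k+1}-1/w_k\ge(w_k-w_{k+1})/w_k^2$.

(a) The descent test fails and $\gamma_{k+1}\le1/2$, so the new scaled cut is at least $-\kappa\sigma_k$ at $z^{k+1}$. Its gradient $q$ has norm at most one. Combine this cut and (6) with weights $\beta$ and $1-\beta$, where $\beta\in[0,1]$. For every $y$,
$$\begin{aligned}\varphi_{k+1}(y)+\frac\mu2\|y-x^k\|^2&\ge-w_k+\beta(1-\kappa)\sigma_k+\beta\langle q-g_a^k,y-z^{k+1}\rangle+\frac\mu2\|y-z^{k+1}\|^2\\&\ge-w_k+\beta(1-\kappa)\sigma_k-2\beta^2/\mu.\end{aligned}$$
The choice $\beta=\mu(1-\kappa)\sigma_k/4\le1/4$ gives $w_k-w_{k+1}\ge\mu(1-\kappa)^2\sigma_k^2/8$. Now use $\sigma_k\ge w_k$.

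(b) Since $\varphi_{k+1}\ge\varphi_k$ and $x^{k+1}=z^{k+1}$, inequality (6) gives
$$w_{k+1}\le\sigma_k+\|g_a^k\|^2/(2\mu)=w_k+\mu d_k^2.$$
Now use $w_k\ge\sigma_k/2$. ∎

So a descent step can cause only $O(d_k^2/\sigma_k^2)$ additional null steps. The main point is to bound the sum of these ratios without using function values.

**Lemma 3.3.** *Let $Q$ be the sum of $d_k^2/\sigma_k^2$ over the descent steps $k<K$. Then $Q\le120\,T$.*

**Proof.** Fix $r=2^j\rho$ with an integer $j\ge0$, and put $\eta=\frac14\min\{\mu r^2,r\}$. Divide $[r,2r)$ into at most $5+4/(\mu r)$ intervals of length at most $\eta$. Let $E$ be the set of descent steps $k<K$ for which $r_k$ lies in one given interval, and suppose $E\ne\emptyset$. Since $r_k$ is monotone, $E$ consists of consecutive descent steps.

For $k\in E$ define
$$\epsilon_k=r_k-w_k=(r_k-\sigma_k)+\frac\mu2d_k^2.$$
Both summands are nonnegative. Since $d_k\ge\sigma_k$,
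$$\epsilon_k\ge\min_{0\le\sigma\le r_k}\Big\{r_k-\sigma+\frac\mu2\sigma^2\Big\}\ge\frac12\min\{\mu r_k^2,r_k\}\ge2\eta.$$
Let $k'=\max E$ and choose $y\in S$ with $\varphi_{k'}(y)=-r_{k'}$. For every $k\in E$ we have $\varphi_k(y)\le-r_{k'}\le-r_k+\eta$. By (7),
$$\frac\mu2\|y-x^k\|^2-\frac\mu2\|y-x^{k+1}\|^2\ge\epsilon_k-\eta\ge\frac{\epsilon_k}2.$$
Null steps do not move the center, so the left sides telescope and
$$\sum_{k\in E}\epsilon_k\le\mu D^2.\tag{8}$$

If $\sigma_k\ge r_k/2$, then $d_k^2/\sigma_k^2\le8\epsilon_k/(\mu r^2)$. If $\sigma_k<r_k/2$, then $\epsilon_k\ge r/2$, and Lemma 3.1(c) gives $d_k^2/\sigma_k^2\le2D^2\epsilon_k/r^3$. By (8), the descent steps with $r_k\in[r,2r)$ therefore contribute at most
$$\Big(5+\frac4{\mu r}\Big)\Big(\frac{8D^2}{r^2}+\frac{2\mu D^4}{r^3}\Big)=\frac{40D^2}{r^2}+\frac{10\mu D^4}{r^3}+\frac{32D^2}{\mu r^3}+\frac{8D^4}{r^4}\le\frac{90\,T}{4^j}$$
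to $Q$. Summing over $j$ proves the lemma. ∎

**Theorem 3.4.** *Let $f:\mathbb R^n\to\mathbb R$ be convex, $\operatorname{diam}S\le D$ and $0<\rho\le D$. For any constant $\mu>0$ and any $\kappa\in(0,1)$, pc³pa with full memory satisfies $R(x^k)<\rho$ whenever*
$$k>\frac{4000}{(1-\kappa)^2}\Big(\frac D\rho\Big)^4\max\Big\{1,\ \mu\rho,\ \frac\rho{\mu D^2}\Big\}.$$

**Proof.** Let $R(x^K)\ge\rho$. Since $d_k\ge\sigma_k$, at most $Q$ of the iterations $k<K$ are descent steps. Let $N_0$ be the number of null steps among them. Summing the inequalities of Lemma 3.2 and using Lemma 3.1(b), we get
$$\frac{(1-\kappa)^2}8N_0\le4Q+\frac1{\mu w_K}\le4Q+\frac2{\mu\rho}+\frac{2D^2}{\rho^2}\le484\,T.$$
Hence $K\le1+Q+N_0\le4000\,T/(1-\kappa)^2$. ∎

**Remark 3.** A cubic bound holds if the constant may depend on $\Delta=f(x^1)-f^*$. Sum (7) over the descent steps $k<K$, with $y\in S$ and $\varphi_K(y)\le-\rho$. This gives $\sum(\rho-w_k)\le\mu D^2/2$, while the descent test gives $\sum w_k\le\Delta/(2\kappa)$. So there are at most $(\mu D^2+\Delta/\kappa)/(2\rho)$ descent steps. By Lemmas 3.1(b) and 3.2(a), each string of null steps has length at most $16(1-\kappa)^{-2}(1/(\mu\rho)+D^2/\rho^2)$. With (2) and local Lipschitz continuity, this recovers the order $O(1/\varepsilon^3)$ of [15] for each fixed $f$ in our setting.

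## 4. Worst-case test problems

We first describe the limit of the algorithm for infinitely steep cuts. A *geometric run* of length $K$ consists of trial points $z^1,\dots,z^{K+1}$, centers $x^1,\dots,x^K$ and affine functions $h_1,\dots,h_K$ with unit gradients, called cuts. With $\Phi_k=\max_{i\le k}h_i$, we require
$$z^{k+1}=\arg\min_y\Big\{\Phi_k(y)+\frac\mu2\|y-x^k\|^2\Big\}.$$
Each index $k\le K$ must be of one of two types, and the index $1$ must be of the first:

- *descent type:* $x^k=z^k$ and $h_k(z^k)=0$;
- *null type:* $x^k=x^{k-1}$ and $h_k(x^k)\le0<h_k(z^k)$.

We define $\sigma_k,w_k,d_k$ as before, with $\Phi_k$ in place of $\varphi_k$. By induction $\Phi_k(x^k)=0$, so Lemma 3.1(a) remains valid. When a run is being extended, $\Phi$ denotes the maximum of the cuts made so far. For the empty run, $\Phi=-\infty$.

The first lemma turns a geometric run into an instance of (1). Realizing nested convex sets as level sets by means of widely separated slopes is a known device; see [1], and see [14] for a related use with a prescribed trajectory. The use of fresh orthogonal directions later in this section goes back to [11].

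**Lemma 4.1.** *Consider a geometric run of length $K$ and a point $y^*$ with $\Phi_K(y^*)<-\rho$. Suppose that $y^*$ and $z^1,\dots,z^K$ have norm at most $D_0$, except possibly for trial points of null type that precede the second index of descent type. Then for every $\kappa\in(0,1)$ there is a convex function $f$ on the same space, with $\operatorname{diam}S\le2D_0+4\rho$, for which the $K$th center of pc³pa started at $z^1$ has $R\ge\rho$. The function is differentiable at the first $K$ trial points, and the gap $f-f^*$ at the $K$th center can be made arbitrarily large.*

**Proof.** Since $\Phi_k(x^k)=0>\Phi_k(y^*)$, each $\sigma_k$ is positive. Therefore
$$h_i(z^j)<0\qquad(i<j).\tag{9}$$

Let $c(i)$ be the last index of descent type that is at most $i$. Call the indices with a common value of $c(i)$ a cycle. List the cycles chronologically. Within each cycle, list the null indices chronologically and put the descent index last. Give the indices the ranks $K,K-1,\dots,1$ in this order, and denote the rank of $i$ by $\nu_i$. Then:

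(i) if $i\le k$, then $\nu_i\ge\nu_{c(k)}$;

(ii) if $\nu_i>\nu_j$, then either $i<j$, or $i$ is of null type and $j=c(i)$.

For a large number $M$ we define perturbed points recursively, starting from $\hat z^1=z^1$. Given $\hat z^i$, put $\hat x^i=\hat z^{c(i)}$ and
$$\hat h_i(y)=h_i(x^i)+\langle\nabla h_i,y-\hat x^i\rangle-\tau_i,\qquad\ell_i=M^{2\nu_i}\hat h_i+M^{2\nu_i-1},\qquad F_i=\ell_i(\hat z^i).$$
Here $\tau_i=0$ for descent type and $\tau_i=M^{-1/2}$ for null type. In particular $F_i=M^{2\nu_i-1}$ for descent type. Let $\hat z^{i+1}$ be the result of Step 1 with the linearizations $\ell_1,\dots,\ell_i$, the center $\hat x^i$ and the center value $F_{c(i)}$.

By (i), the $i$th scaled cut at iteration $k$ is $\gamma_iM^{2\nu_i}(\hat h_i+O(1/M))$, and $\gamma_iM^{2\nu_i}\to1$ as $M\to\infty$. The solution in Step 1 depends continuously on the cuts and the center. By induction, $\hat z^i\to z^i$ and $\hat h_i\to h_i$. Since $h_i(z^i)>0$ for null type, $F_i\ge M^{2\nu_i-1}$ for all $i$ when $M$ is large.

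Define
$$f(y)=\max\Big\{0,\ M^{2\nu_1}\big(\|y\|-D_0-\rho\big),\ \ell_1(y),\dots,\ell_K(y)\Big\}.$$
For large $M$, the only term attaining this maximum at $\hat z^j$ is $\ell_j$:

- If $\nu_i<\nu_j$, then $\ell_i(\hat z^j)=O(M^{2\nu_j-2})$, which is less than $F_j$.
- If $\nu_i>\nu_j$, then (ii) and (9) give $\hat h_i(\hat z^j)\le-M^{-1/2}$, so $\ell_i(\hat z^j)<0$.
- The norm term is negative if $\|z^j\|\le D_0$. At the exceptional points it is $O(M^{2\nu_1})$, and there $\nu_j>\nu_1$.

Thus the oracle returns $F_j$ and $\nabla\ell_j$ at $\hat z^j$. At an index of null type, $F_j$ exceeds the center value, so the descent test fails. At an index $j>1$ of descent type, the value drops by at least $M^3-M$ while $\sigma_{j-1}\le1/\mu$, so the test succeeds. Hence pc³pa generates exactly the perturbed points.

Since $f(z^1)=M^{2\nu_1-1}$, the set $S$ lies in the ball $\|y\|\le D_0+\rho+1/M$. For large $M$, the function $f$ vanishes on the ball $\|y-y^*\|\le\rho$, and $f(\hat x^K)\ge M\ge2\rho$. Therefore $R(\hat x^K)\ge\rho$. ∎

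Call two cuts of the form $A\pm s\langle u,\cdot\rangle$ a *pair with mean $A$ and axis $u$* if $\|u\|=1$, $\nabla A\perp u$ and $s\ge1/2$. If a run contains such a pair, then $\Phi\ge A$. A pair allows us to prescribe the next trial point.

**Lemma 4.2.** *Let a run contain a pair with mean $A$ and axis $u$, and let $x$ be its last trial point. Suppose that $x,x'\perp u$ and $\Phi(x')=A(x')$. Put*
$$q=x-x'-\frac{\nabla A}\mu,\qquad t=\frac{-A(x)}{\langle q,x-x'\rangle},$$
*and suppose that the denominator is positive, $t\ge3\mu$ and $\|\nabla A\|+t\|q\|\le1$. Then there is a cut $h$ of descent type at $x$ after which the trial point is $x'$. Moreover, $h(y)\le A(y)$ whenever $y\perp u$ and $\langle q,y-x'\rangle\le0$.*

**Proof.** Take $h(y)=A(y)+t\langle q,y-x'\rangle+\beta\langle u,y\rangle$, with $\beta\in[0,1]$ chosen so that $\|\nabla h\|=1$. Then $h(x)=0$, and the last assertion is clear. The cut $h$ and both cuts of the pair are active at $x'$. With $\lambda=\mu/t\le1/3$,
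$$\mu(x-x')=\lambda\nabla h+(1-\lambda)\nabla A-\lambda\beta u.$$
Since $\lambda\beta\le(1-\lambda)s$, this is a convex combination of the three gradients. So $x'$ satisfies the optimality condition. ∎

The next lemma makes the centers travel slowly along a line. It uses *auxiliary directions*, that is, new orthonormal vectors orthogonal to all other data of the construction.

**Lemma 4.3.** *Let $x$ be the last trial point of a possibly empty run. Let $\|p\|=1$, let $0<\theta\le1/20$, let $\Gamma$ be a positive integer, and put $x^+=x-16\Gamma(\theta/\mu)p$. Suppose that $\Phi\le-16\theta^2/\mu$ on $[x,x^+]$. Then the run can be extended by at least $\Gamma/(200\theta^2)$ cuts so that:*

*(a) the new centers lie on $[x,x^+]$, and the last trial point is $x^+$;*

*(b) the new cuts include a pair with an auxiliary axis and with mean*
$$A_*(y)=\theta\langle p,y-x^+\rangle-16\theta^2/\mu;$$

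*(c) every new cut is at most $A_*(y)$ at each $y$ that is orthogonal to the auxiliary directions and satisfies $\langle p,y-x^+\rangle\le0$.*

**Proof.** It suffices to treat $\Gamma=1$. Indeed, by (c) the construction can then be repeated from its endpoint, and each successive mean is larger than the preceding one.

Put $J=\lfloor1/(200\theta^2)\rfloor$, $s=\sqrt{1-\theta^2}$ and $y_i=x-i(\theta/\mu)p$. Then $A_*(y)=\theta\langle p,y-x\rangle$. Take auxiliary directions $v_0,\dots,v_J$ and define
$$h^{(0)}=A_*+s\langle v_0,\cdot\rangle,\qquad h^{(j)}=A_*+\frac s5\langle4v_j-3v_0,\cdot\rangle\quad(1\le j\le J),\qquad h^{(J+1)}=A_*-s\langle v_0,\cdot\rangle.$$
These functions have unit gradients and vanish at $x$. Use $h^{(0)}$ as a cut of descent type at $x$. We claim that the others can follow, in order, as cuts of null type.

Suppose that $h^{(0)},\dots,h^{(j)}$ have been added, where $j\le J$. Let $z,\sigma,w$ be the resulting trial point and values. At the point
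$$y=y_1-\frac{15\theta^2}{\mu s}\Big(v_0+2\sum_{i=1}^jv_i\Big),$$
all old and new cuts are at most $-16\theta^2/\mu$. Also
$$\frac\mu2\|y-x\|^2\le\frac{\theta^2}\mu\Big(\frac12+113\,\theta^2(1+4J)\Big)\le\frac{4\theta^2}\mu.$$
Hence $\sigma\ge w>9\theta^2/\mu$. By Lemma 3.1(a), $|A_*(z)|\le\theta\sqrt{\sigma/\mu}<\sigma/3$. Since $h^{(0)}(z)\le-\sigma$, it follows that $s\langle v_0,z\rangle<-2\sigma/3$. The point $z$ is orthogonal to the auxiliary directions not yet used. Therefore
$$h^{(j+1)}(z)>-\frac\sigma3+\frac35\cdot\frac{2\sigma}3>0,$$
which proves the claim.

After $h^{(J+1)}$ is added, the model is at least $A_*$ everywhere and equals $A_*$ at $y_1$. Since $y_1$ minimizes $A_*+\frac\mu2\|\cdot-x\|^2$, it is the next trial point.

For $i=1,\dots,15$, now use the cut $\langle p,\cdot-y_i\rangle$, of descent type, at $y_i$. Consider a point $y$ with $\langle p,x-y\rangle=\tau\theta/\mu$ and $\tau\ge i+1$. There this cut equals $-(\tau-i)\theta/\mu$, which is at most $-\tau\theta^2/\mu=A_*(y)$. So the model equals $A_*$ at $y_{i+1}$, and $y_{i+1}$ is the next trial point. The same inequality proves (c), and $y_{16}=x^+$. ∎

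One slow passage across the level set costs of order $\mu D^4/\rho^3$ iterations. To obtain the fourth power we repeat the passage about $1/(\mu\rho)$ times. Between two passages the center is moved to a new starting point in about $D^2/\rho^2$ steps, at a loss of only $O(\mu\rho^2)$ in the radius. The following lemma does this in units in which $\rho=1/10$.

**Lemma 4.4.** *Let $0<\mu\le10^{-4}$ and let $m\ge10^4$ be an integer. There is a geometric run of length at least $10^{-7}\max\{m^2,m/\mu\}$ whose last trial point $y^*$ satisfies $\Phi(y^*)<-1/10$. The index $2$ is of null type, and all trial points other than $z^2$ have norm at most $3\sqrt m$.*

**Proof.** *(a) Parameters and pairs.* Put
$$\theta=m^{-1/2},\qquad B=\lfloor1/(100\mu)\rfloor,\qquad a_b=\tfrac14-10\mu b\quad(1\le b\le B+3).$$
Then $0.147\le a_b\le1/4$. If $\mu m<200$, put $l=0$. Otherwise put
$$\Gamma=\Big\lfloor\frac{\mu m}{40}\Big\rfloor,\qquad I=\big\lceil5\sqrt{\mu m}\,\big\rceil,\qquad l=\frac\theta\mu\Big(16\Gamma-16+\frac{I^2}{64}\Big).$$
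In the second case $32<I\le6\sqrt{\mu m}$. In both cases $0\le l\le\sqrt m$.

Take orthonormal vectors $u_b$ and $e_{b,j}$, where $1\le b\le B+3$ and $1\le j\le m$. Define
$$P_b=a_{b+1}u_{b+1}+e_{b,1}+\sum_{j=1}^me_{b,j},\qquad p_b=\frac{P_{b+1}}{\|P_{b+1}\|},\qquad\xi_b=\frac{P_{b+1}+lp_b}{m+3}.$$
The $P_b$ are mutually orthogonal, $m\le\|P_b\|^2\le m+4$, and $\|\xi_b\|\le1/50$. For $b\le B+1$ let
$$s_b=\sqrt{1-\mu^2\|\xi_b\|^2},\qquad A_b(y)=-s_ba_b-\mu\langle\xi_b,y\rangle,\qquad H_b^\pm=A_b\pm s_b\langle u_b,\cdot\rangle.$$
If $-1\le\langle\xi_b,y\rangle\le5$, then $a_b-2\mu\le-A_b(y)\le a_b+5\mu$. When this condition holds for both $b$ and $b+1$, we obtain
$$\frac1{10}<-A_b(y)<\frac13,\qquad0<A_{b+1}(y)-A_b(y)\le17\mu.\tag{10}$$

*(b) The route of the centers.* For $1\le b\le B$ define
$$\begin{aligned}x_{b,0}&=P_b-a_bu_b,\qquad x_{b,1}=P_b+\xi_b,\\x_{b,2}&=x_{b,1}+(1-\lambda_b)\xi_b+\lambda_b\xi_{b+1}-(\lambda_bs_{b+1}/\mu)\,u_{b+1},\\x_{b,i}&=-a_{b+1}u_{b+1}+\sum_{j=i-2}^me_{b,j}+i\,\xi_b\qquad(3\le i\le m+3).\end{aligned}$$
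Define $x_{B+1,0}$ by the first formula as well.

The number $\lambda_b\in(0,\mu)$ is chosen so that $H_{b+1}^+(x_{b,2})=A_b(x_{b,2})$. To see that this is possible, note that (10) holds at $x_{b,2}$ for every $\lambda_b\in[0,\mu]$. So the difference $H_{b+1}^+-A_b$ at that point is positive for $\lambda_b=0$ and negative for $\lambda_b=\mu$. For the chosen value, (10) gives
$$\zeta_b:=\langle u_{b+1},x_{b,2}\rangle\in[-18\mu,0].$$

We have $x_{b,m+3}=x_{b+1,0}+lp_b$. Let *block $b$* consist of the points $x_{b,1},\dots,x_{b,m+3}$, followed by the segment $\Sigma_b=[x_{b,m+3},x_{b+1,0}]$. The *route* is $x_{1,0}$ followed by blocks $1,\dots,B$.

The formulas show that every point $y$ of the route satisfies
$$\|y\|^2\le6m,\qquad-\tfrac1{16}\le\langle P_{b+1},y\rangle\le2\|P_{b+1}\|^2\quad(b\le B+1).$$
Hence (10) holds on the whole route for all $b\le B$. They also show that
$$y\perp u_b\ \text{ in blocks }b,b+1,\dots,\qquad\langle p_b,y-x_{b+1,0}\rangle\le0\ \text{ in blocks }b+1,b+2,\dots.\tag{11}$$

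We make the centers follow the route while maintaining this property:

(∗) At each point of block $b$, all earlier cuts, except those made in part (d) for that block, are at most $A_b$.

We verify (∗) for each cut when it is introduced. By (10), a bound by $A_{b'}$ with $b'\le b$ is enough. By (11), $H_b^\pm=A_b$ in block $b$ and in all later blocks.

*(c) From $x_{b,0}$ to $x_{b,m+3}$.* Since $H_b^-(x_{b,0})=0$, we use $H_b^-$ as a cut of descent type at $x_{b,0}$. For $b>1$ the cut $H_b^+$ is already present from the preceding block. For $b=1$ the next trial point is $z^2=x_{1,0}-\nabla H_1^-/\mu$, and
$$H_1^+(x_{1,0})=-2s_1a_1<0<-2s_1a_1+(2s_1^2-1)/\mu=H_1^+(z^2).$$
So $H_1^+$ can be added there as a cut of null type. In either case both $H_b^\pm$ are active at $x_{b,1}$ by (∗). The vector $\mu(x_{b,0}-x_{b,1})=\nabla A_b-\mu a_bu_b$ is a convex combination of their gradients. Thus the next trial point is $x_{b,1}$.

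Since $H_{b+1}^+(x_{b,1})=0$, we use $H_{b+1}^+$ as a cut of descent type at $x_{b,1}$. This cut and $H_b^\pm$ are active at $x_{b,2}$, and
$$\mu(x_{b,1}-x_{b,2})=\lambda_b\nabla H_{b+1}^++(1-\lambda_b)\nabla A_b.$$
So the next trial point is $x_{b,2}$. On the rest of block $b$ we have $H_{b+1}^+=A_{b+1}-s_{b+1}a_{b+1}<A_b$, as (∗) requires.

For $2\le i\le m+2$ we pass from $x_{b,i}$ to $x_{b,i+1}$ by Lemma 4.2, with the pair $H_b^\pm$. The vector $q=x_{b,i}-x_{b,i+1}+\xi_b$ is
$$q=\begin{cases}(\zeta_b+a_{b+1})u_{b+1}+e_{b,1}+\lambda_b(\xi_{b+1}-\xi_b),&i=2,\\e_{b,i-2},&i\ge3.\end{cases}$$
In both cases $1\le\|q\|\le1.04$ and $0.9\|q\|\le\langle q,q-\xi_b\rangle\le1.2$. By (10), $t\ge1/12\ge3\mu$ and $t\|q\|\le1/2$, so the lemma applies.

For (∗) we need $\langle q,y-x_{b,i+1}\rangle\le0$ at all points $y$ of the route after $x_{b,i+1}$. For $i\ge3$ this inner product is zero. For $i=2$ it is at most $a_{b+1}^2-1+12\mu<0$.

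*(d) The slow passage along $\Sigma_b$.* If $\mu m<200$, then $x_{b,m+3}=x_{b+1,0}$ and there is nothing to do. Otherwise $\theta^2\le\mu/200$. By (∗) and (10), the current model equals $A_b$ on $\Sigma_b$, and $A_b<-16\theta^2/\mu$ there. Apply Lemma 4.3 at $x_{b,m+3}$ with $p=p_b$ and the above $\theta,\Gamma$. This gives $x^+$ and $A_*$.

At each of these iterations the model is at least $A_b$, so
$$w_k\le-A_b(x^k)+\frac\mu2\|\xi_b\|^2\le\frac12.$$
By Lemma 3.1(a), $d_k^2\le1/\mu\le m/200$. Hence all the trial points have norm at most $3\sqrt m$.

We cover the rest of $\Sigma_b$ through the points
$$y_i=x^+-\frac\theta\mu\Big(\frac{i^2}{64}-16\Big)p_b\qquad(32\le i\le I).$$
They satisfy $y_{32}=x^+$, $y_I=x_{b+1,0}$ and $A_*(y_i)=-\theta^2i^2/(64\mu)$. Suppose the model equals $\max\{A_*,A_b\}$ on $[y_i,y_I]$, as it does for $i=32$ by Lemma 4.3. For $i<I$ we pass from $y_i$ to $y_{i+1}$ by Lemma 4.2, using a pair whose mean attains this maximum at $y_{i+1}$. Note that $i<5\sqrt\mu/\theta$ and that the step length is $\delta=\theta(2i+1)/(64\mu)$.

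If the mean is $A_*$, then
$$q=\frac{\theta(2i-63)}{64\mu}\,p_b,\qquad t=\frac{64\mu i^2}{(2i+1)(2i-63)}\ge3\mu,\qquad\|\nabla A_*\|+t\|q\|\le\theta+\frac{\theta i}2\le1.$$

If the mean is $A_b$, then $A_*(y_{i+1})\le-1/10$, so $i+1\ge2.5\sqrt\mu/\theta$. It follows that $1\le\delta\le11/(64\sqrt\mu)$. Here $q=(\delta+\|\xi_b\|)p_b$, and (10) gives
$$t\ge\frac{1/10}{1.02\,\delta^2}\ge3\mu,\qquad t\|q\|=\frac{-A_b(y_i)}\delta\le\frac13.$$

So the lemma applies in both cases. Since $q$ is a positive multiple of $p_b$, the model still equals $\max\{A_*,A_b\}$ on $[y_{i+1},y_I]$, and the induction continues.

By (11) and Lemmas 4.2 and 4.3(c), every cut made in this part is at most $\max\{A_*,A_b\}$ in all later blocks. There we have $A_*\le A_*(y_I)\le-25/64<A_b$. Thus (∗) is preserved.

*(e) Counting.* The last trial point is $y^*=x_{B+1,0}$, and $\Phi(y^*)=A_B(y^*)<-1/10$. Part (c) produces at least $Bm\ge m/(200\mu)$ cuts. If $\mu m<200$, this number is also at least $m^2/(4\cdot10^4)$. If $\mu m\ge200$, then $\Gamma\ge\mu m/50$, and part (d) produces at least $B\Gamma m/200\ge m^2/(2\cdot10^6)$ cuts. ∎

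We can now show that Theorem 3.4 is sharp for every proximal parameter.

**Theorem 4.5.** *There is an absolute constant $c>0$ with the following property. For all $\mu>0$, $\kappa\in(0,1)$, $\rho>0$ and $D\ge10^7\rho$, there are a dimension $n$, a convex function $f:\mathbb R^n\to\mathbb R$ and a starting point with $\operatorname{diam}S\le D$ such that pc³pa with full memory satisfies $R(x^k)\ge\rho$ for all*
$$k\le c\,\Big(\frac D\rho\Big)^4\max\Big\{1,\ \mu\rho,\ \frac\rho{\mu D^2}\Big\}.$$
*This holds for every choice of subgradients by the oracle.*

**Proof.** Suppose first that $\mu\rho\le10^{-5}$. Apply Lemma 4.4 with the parameter $\mu'=10\mu\rho$ and with $m=\lfloor(D/(70\rho))^2\rfloor$. Multiply all points by $10\rho$, and replace each cut $h$ by $10\rho\,h(\cdot/(10\rho))$. The result is a geometric run with parameter $\mu$ and with $\Phi(y^*)<-\rho$. Lemma 4.1 applies with $D_0=30\rho\sqrt m$, and $2D_0+4\rho\le D$. The length of the run is at least $10^{-7}\max\{m^2,m/\mu'\}$, which is at least a constant multiple of $T$.

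Suppose next that $\mu\rho>10^{-5}$. Put $D_1=D/40$, so that $1/\mu\le D_1$. Apply Lemma 4.3 to the empty run at $x=0$, with any unit vector $p$ and with
$$\theta=2\rho/D_1,\qquad\Gamma=\lceil\mu D_1/\theta\rceil.$$
Then $\|x^+\|\le17D_1$, and every trial point is within $1/\mu$ of a center. The point $y^*=x^+-D_1p$ satisfies $\Phi(y^*)\le A_*(y^*)<-2\rho$. So Lemma 4.1 applies with $D_0=18D_1$, and again $2D_0+4\rho\le D$. The length of the run is at least $\mu D_1^4/(1600\rho^3)$, while $T\le10^5\mu D^4/\rho^3$. ∎

**Remark 4.** The bound in [15, Theorem 3.5] depends on $f$ only through the distance of the centers to the solution set and a bound on the scaled subgradients, which may be taken to be one. Fix $\mu$ and $D$ above and let $\rho\to0$. Lemma 4.1 gives arbitrarily long runs with $f(x^k)-f^*\ge1$, so that bound needs a further dependence on $f$. The difficulty lies in [15, (22)], which bounds an aggregate of scaled cuts above by $\frac12(f(x)-f(x^k))$. This inequality can fail when $f(x)<f(x^k)$. Remark 3 shows that, in our setting, the order in $\varepsilon$ is unaffected.

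We finish by showing that both the memory and the scaling are needed in Theorem 3.4.

**Proposition 4.6.** *Change Step 3 so that only the new cut and the cuts with nonzero multipliers in Step 1 are kept, as [15] permits. For all $\mu>0$, $\kappa\in(0,1)$ and $K\ge2$, there are a convex function on $\mathbb R^3$ and a starting point with $\operatorname{diam}S\le5/\mu$ and $R(x^K)\ge1/(4\mu)$.*

**Proof.** Put $\eta=1/K$ and $s=\sqrt{1-\eta^2}$, and define
$$v_k=\Big(s\cos\frac{k\pi}2,\ s\sin\frac{k\pi}2,\ \eta\Big),\qquad x^{k+1}=x^k-\frac{v_k}\mu,\qquad h_k=\langle v_k,\cdot-x^k\rangle.$$
Then $h_{k-1}(x^{k+1})=-(1+\eta^2)/\mu<h_k(x^{k+1})$. So the bundle $\{h_{k-1},h_k\}$ produces $x^{k+1}$, and $h_{k-1}$ is strictly inactive and is discarded. The partial sums of $\cos(j\pi/2)$, $j\ge0$, are nonnegative. Hence (9) holds with $z^j=x^j$.

The first two coordinates of $x^k$ run around a square of side $s/\mu$. Let $y^*$ lie over the center of this square, with the same third coordinate as $x^K$. For $k\le K$,
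$$h_k(y^*)\le-\frac{s^2}{2\mu}<-\frac1{4\mu},\qquad\|x^k-y^*\|\le\frac2\mu.$$
Move the origin to $y^*$ and use the construction of Lemma 4.1, with all indices of descent type. Strict inactivity persists for large $M$, so the same cuts are discarded, and the rest of that proof is unchanged. ∎

By the *classical proximal bundle method* we mean the method with trial points
$$z^{k+1}=\arg\min_y\Big\{\max_{i\le k}\ell_i(y)+\frac{\mu_k}2\|y-x^k\|^2\Big\}$$
and with any descent test that rejects points where $f(z^{k+1})>f(x^k)$.

**Proposition 4.7.** *For every $K\ge2$ there are a convex function on $\mathbb R^2$, an oracle and a starting point, with $\operatorname{diam}S\le2$ and $R(x^1)\ge1/20$, such that the classical proximal bundle method begins with $K$ null steps for every choice of the parameters $\mu_k>0$.*

**Proof.** Choose angles $\alpha_0=0$ and $2\pi/3=\alpha_1<\dots<\alpha_K=3\pi/4$, and put $v_i=(\cos\alpha_i,\sin\alpha_i)$. For large $M$ let $g_0=v_0$, let $g_i=M^{K+1-i}v_i$ for $i\ge1$, and define
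$$f(y)=\max\Big\{\|y\|-1,\ \max_{0\le i\le K}\langle g_i,y\rangle\Big\}.$$
Start at $x^1=0$, where the oracle returns $g_0$. The set $S$ lies in the unit disk. Also $f\le-1/10$ on the disk of radius $1/20$ around $-\frac12(\cos\frac{3\pi}8,\sin\frac{3\pi}8)$. Hence $R(0)\ge1/20$.

Suppose the center is $0$ and the cuts are $\langle g_0,\cdot\rangle,\dots,\langle g_i,\cdot\rangle$, where $i<K$. The trial point $z$ is a positive multiple of $-p_i$, where $p_i$ is the point of least norm in $\operatorname{conv}\{g_0,\dots,g_i\}$. We have $p_0=v_0$.

Let $i\ge1$ and $M\to\infty$. The weights of $g_1,\dots,g_i$ in $p_i$ tend to zero, because $\|p_i\|\le1$ and their second coordinates tend to $+\infty$. Thus $p_i$ tends to the point of least norm in $v_0+\operatorname{cone}\{v_1,\dots,v_i\}$. This point is $v_0-(\cos\alpha_i)v_i$, and its inner product with $v_j$ is $\sin\alpha_i\,\sin(\alpha_i-\alpha_j)$.

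For every $i<K$, therefore, $\langle v_{i+1},-p_i\rangle$ has a positive limit. Also $\langle g_j,-p_i\rangle<0$ for $j\le i$, by the minimality of $p_i$. For large $M$ it follows that $\langle g_{i+1},z\rangle$ exceeds $\|z\|$ and all other $\langle g_j,z\rangle$, whatever the length of $z$. So $f(z)>0$, the step is null, and the new cut is $\langle g_{i+1},\cdot\rangle$. ∎

## 5. Conclusions

With full memory, a constant proximal parameter and a fixed descent parameter, pc³pa has an iteration bound that depends only on $\mu$, the diameter $D$ of the initial level set and the target radius $\rho$. The classical proximal bundle method has no such bound under any parameter rule, so the Chebyshev scaling gives a provable advantage on steep functions. This advantage can be lost by discarding inactive cuts.

For large $D/\rho$ and unrestricted dimension, the bound has exact order (3), and no constant $\mu$ improves on $(D/\rho)^4$. The algorithm is therefore not optimal among first-order methods, since a suitably tuned normalized subgradient method reaches the accuracy in (2) in $O(D^2/\rho^2)$ steps [12, Section 3.2]. We have not determined the exact order in fixed dimension or with variable proximal parameters.
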